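# Top-k Queries from Samples: Certifying the Answer with No Held-Out Data

Claude

*Autonomous unpublished manuscript*

## Abstract

The $k$ most frequent items of a sample look heavier than they are, because the same sample selects and measures them. We show that a simple count corrects this bias. Read the sample once, maintain the current top-$k$ set, and count how often an item enters it. Subtract this number from the sampled top-$k$ count. The ordinary binomial lower confidence bound, applied to the result, is then valid for the actual weight of the **final** top-$k$ set. This holds for every distribution, sample size, $k$ and confidence level, with no additional slack.

The bound follows from a general theorem: a monotone test that is valid for a fixed ranking remains valid for a frequency ranking learned from the tested sample. We obtain confidence bands for all prefixes, sequential and small-storage algorithms, and bounds for the winner of a multi-arm experiment. We also disprove two conjectures of Cohen, Grossaug and Kaplan as stated, and prove a corrected form of their cross-validation conjecture.

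## 1 Introduction

A network operator who samples flow records and reports the 100 most common destinations wants to know how much traffic those destinations really carry. Their share of the sample is an overestimate, and the size of the error depends on the whole unknown distribution.

Cohen, Grossaug and Kaplan [CGK08] studied confidence intervals for this problem. There are two quantities to bound: the weight $\overline W_k$ of the best $k$ items, and the weight $w(T_k)$ of the $k$ items that are reported. A lower bound on the second is stronger, and its target is random. They obtained one by selecting on half of the sample and measuring on the other half. For the set selected from the entire sample they left two conjectures. They also asked whether validation can rigorously use more of the sample, and proposed sequential sampling and limited storage as further directions.

We show that every sample can serve for both selection and measurement. Let $N_k$ be the number of the $s$ samples that fall in $T_k$. Let the *turnover* $C_k$ be the number of times an item enters the running top-$k$ set, where an incumbent keeps its place on a tie. Let $L(\hat p,s,\delta)$ be the exact binomial lower confidence bound. Then

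$$\Pr\Big\{w(T_k)\ \ge\ L\Big(\frac{N_k-C_k}{s},\,s,\,\delta\Big)\Big\}\ \ge\ 1-\delta . \tag{1}$$

The number $N_k-C_k$ counts the samples that belonged to the running top-$k$ set when they arrived. These samples were scored against many different sets, and the final set depends on all of them. Inequality (1) says that they can nevertheless be treated as a fresh test sample for the final set. No stability or separation of weights is assumed.

**Overview of the contributions.** The positive results all derive from Theorem 3.

- **The turnover interval.** We prove (1) in Section 4. On each fixed distribution, the corrected count is within $O(1)$ in expectation of a binomial count for the true top-$k$ set. In the worst case the correction costs $O(\sqrt{k/s})$ in weight, and a loss of this order is unavoidable.
- **Cumulative bounds.** The one-sided Dvoretzky–Kiefer–Wolfowitz inequality and Wilks' tolerance bound hold unchanged for the learned ranking (Section 5). This certifies all prefixes at once and gives a sequential algorithm for the all-prefix problem of [CGK08].
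- **Cross validation.** All the cross-validation estimators of [CGK08] give valid lower bounds on $w(T_k)$ when the Chernoff bound replaces the binomial bound. Their Conjecture 13 holds with $2\delta$ in place of $\delta$, but can fail with $\delta$ (Section 6).
- **The Naive bound.** Their Conjecture 11 fails for $k=1$, and fails by an unbounded factor for $k=2$ (Section 7).
- **Other settings.** The method applies to streaming summaries, grouped queries and multi-arm experiments (Section 8).

**Relation to previous work.** Scoring each observation before learning from it is prequential, or progressive, validation [Daw84, BKL99]. Its standard finite-sample guarantees concern an average of the successive hypotheses, or one of them chosen with an extra penalty [BKL99, CCG04]. Luedtke and van der Laan [LL16] use such scores for asymptotic inference on an optimal value. The relation between progressive scores and leader changes is familiar from online learning [KV05]. It is easy to see that the bound in (1) is valid for $\overline W_k$. Its validity for the final set is, to our knowledge, new.

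Blocki and Liu [BL23] bound $\overline W_k$ for password distributions by sample splitting and linear programming. Kontorovich and Painsky [KP24] cover frequent items by simultaneous intervals. Intervals for a Gaussian winner use conditioning and multiplicity corrections [AKM24, ZF24, SB26], or randomize the selection [BGGP26]. Our lower bound needs neither a multiplicity correction nor a change in the selected set. Feldman et al. [FKRTT26] give mean squared error bounds for data-dependent events under stability or low complexity. They and Gastpar et al. [GNSW24] show that some structure is necessary for accurate estimation.

Two classical ideas enter the proof. Lemma 2 is the pairing argument of Bahadur and Goodman [BG52] and Eaton [Eat67], stated for patterns [OSZ04]. Tracking the conditional rejection probability of a test comes from adaptive trial design [MS04]. The new step is to apply the pairing argument to that probability after every sample, so that the hypothesis under test can change while the test runs.

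## 2 Preliminaries

Let $I$ be a countable set of items with weights $w(i)>0$ that sum to 1. Write $w(A)$ for the weight of a set and $\overline W_k$ for the top-$k$ weight. The samples $X_1,X_2,\dots$ are independent draws from $w$, and $n_t(i)$ counts item $i$ among the first $t$. The *sampled top-$k$ set* $T_k$ consists of the $k$ most frequent items among $s$ samples, or of all sampled items if there are fewer than $k$. Throughout, $0<\delta<1$.

### 2.1 Lists and ranks

Number the distinct sampled items in order of first appearance. The resulting sequence of indices is the *pattern* of the sample. For example, $c,a,c,b$ has pattern $1,2,1,3$. Let $\mathcal P_t$ be the $\sigma$-field generated by the pattern of the first $t$ samples and an independent random seed.

A list or set of sampled items is *blind* at time $t$ if its indices are $\mathcal P_t$-measurable. A stopping time for $(\mathcal P_t)$ is also called blind. Thus a blind algorithm uses item names only to recognize repetitions. **We always break ties blindly**, for example by arrival order or at random.

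A *sound rule* maintains blind lists $\ell_0,\ell_1,\dots$ of distinct sampled items. The list $\ell_0$ is empty, and $\ell_t$ is obtained from $\ell_{t-1}$ by finitely many moves of two kinds.

- *Append* a sampled item that is not on the list.
- *Promote* a sampled item $a$ over a listed item $b$, where $a$ is behind $b$ or is not listed, and $n_t(a)\ge n_t(b)$. The two exchange places. If $a$ was not listed, $b$ leaves the list.

By selection sort, these moves turn any list into any ordering of all sampled items by nonincreasing count.

A *curve* is a nondecreasing function $F:\{1,2,\dots,\infty\}\to[0,1]$ with $F(\infty)=1$. Curves are ordered pointwise. The curve $F_\ell$ of a list assigns to each finite $r$ the actual weight of its first $r$ items, or of the whole list if it is shorter. Write $F_t=F_{\ell_t}$.

The *rank* $R_t$ is the position of $X_t$ in $\ell_{t-1}$, with $R_t=\infty$ if it is absent. Given the earlier samples and the seed, $R_t$ has distribution function $F_{t-1}$. For a fixed $k$, a sample with $R_t\le k$ is a *hit*, and any other sample is a *miss*. Let $H_k$ be the number of hits among the $s$ samples.

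### 2.2 Confidence bounds

Let $B_{n,q}$ be a binomial variable with $n$ trials and success probability $q$. The Clopper–Pearson bounds [CP34] are

$$L(h/n,n,\delta)=\min\{q:\Pr\{B_{n,q}\ge h\}\ge\delta\},\qquad U(h/n,n,\delta)=\max\{q:\Pr\{B_{n,q}\le h\}\ge\delta\}.$$

We need a monotonicity property of the corresponding randomized test when only some of its trials have been observed.

**Lemma 1.** *There are functions $\phi_q:\{0,\dots,n\}\to[0,1]$, for $q\in[0,1]$, such that $\phi_q(h)=1$ whenever $q<L(h/n,n,\delta)$, and such that*

$$v_t(h,q)=E\,\phi_q(h+B_{n-t,q})\qquad(0\le h\le t\le n)$$

*is nonincreasing in $q$ and satisfies $v_0(0,q)=\delta$.*

*Proof.* Put $q_c=L(c/n,n,\delta)$ for $0\le c\le n$, and $q_{n+1}=1$. Then $0=q_0<q_1<\dots<q_{n+1}$. For $q\in[q_c,q_{c+1}]$, let $\phi_q$ be 0 below $c$, 1 above $c$, and $\gamma(q)\in[0,1]$ at $c$, where

$$\Pr\{B_{n,q}>c\}+\gamma(q)\Pr\{B_{n,q}=c\}=\delta .$$

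The definitions agree at common endpoints, so $\phi_q$ is continuous in $q$. Only the monotonicity remains to be checked, and it suffices to check it inside each interval.

For $0\le j\le m$, differentiation gives

$$\frac{d}{dq}\Big(\Pr\{B_{m,q}>j\}+\gamma\Pr\{B_{m,q}=j\}\Big)=\Pr\{B_{m,q}=j\}\Big[\gamma'+\gamma\frac jq+(1-\gamma)\frac{m-j}{1-q}\Big].$$

The bracket vanishes for $(m,j)=(n,c)$, by the definition of $\gamma$. For $(m,j)=(n-t,c-h)$ it therefore equals

$$-\gamma\frac hq-(1-\gamma)\frac{t-h}{1-q}\le0 .$$

This proves monotonicity when $0\le c-h\le n-t$. Otherwise $v_t(h,\cdot)$ is identically 0 or 1 on the interval. □

### 2.3 Cumulative confidence bounds

We use Massart's inequality [Mas90]. If $\hat G$ is the empirical distribution function of $s$ independent draws from $G$, and $\epsilon>0$ satisfies $e^{-2s\epsilon^2}\le1/2$, then

$$\Pr\{\sup_x(\hat G(x)-G(x))>\epsilon\}\le e^{-2s\epsilon^2}. \tag{2}$$

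The same bound holds for $G-\hat G$.

## 3 Basic bounds for sampled lists

A promotion can lower the actual weight of a prefix. Conditionally on the entire pattern, however, it improves the curve stochastically.

**Lemma 2.** *Let $\ell$ and $\ell'$ be blind at time $t$, with $\ell'$ obtained from $\ell$ by moves allowed at time $t$. Let $g$ be a nonincreasing $[0,\infty]$-valued function of a curve, which may also depend on the pattern and the seed. Then*

$$E[g(F_{\ell'})\mid\mathcal P_t]\le E[g(F_\ell)\mid\mathcal P_t].$$

*Proof.* Fix the pattern and the seed. It suffices to treat one move. Appending raises the curve, so consider a promotion of index $a$ over index $b$.

Let the indices have counts $n_1,\dots,n_d$. The sample is determined by the injection $\sigma:\{1,\dots,d\}\to I$ that names them, and its conditional probability is

$$P(\sigma)\propto\prod_{j=1}^d w(\sigma(j))^{n_j}.$$

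Pair $\sigma$ with the injection $\sigma'$ that exchanges the names of $a$ and $b$. Label the pair so that $w(\sigma(a))\ge w(\sigma(b))$. Since $n_a\ge n_b$, we have $P(\sigma)\ge P(\sigma')>0$.

Let $F^-$ and $F^+$ be the curves of $\ell$ and $\ell'$ under $\sigma$. Then $F^+\ge F^-$, and under $\sigma'$ the two curves are exchanged. Finally,

$$P(\sigma)g(F^+)+P(\sigma')g(F^-)\le P(\sigma)g(F^-)+P(\sigma')g(F^+).$$

Sum over the pairs. □

A *monotone test* is a sequence of functions $V_t(r_1,\dots,r_t;F)\in[0,\infty]$, for $t\ge0$, with two properties.

1. Each $V_t$ is nonincreasing in the curve $F$.
2. If $R$ has distribution function $F$, then $E\,V_t(r_1,\dots,r_{t-1},R;F)\le V_{t-1}(r_1,\dots,r_{t-1};F)$.

The second property concerns only a list that never changes. The next theorem carries it over to a changing list.

**Theorem 3.** *For every monotone test, sound rule, and almost surely finite blind stopping time $\tau$,*

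$$E\,V_\tau(R_1,\dots,R_\tau;F_\tau)\le V_0(F_0).$$

*Proof.* We may assume that $V_0(F_0)$ is finite. Define

$$Z_t=V_t(R_1,\dots,R_t;F_t),\qquad Z'_t=V_t(R_1,\dots,R_t;F_{t-1}).$$

The ranks $R_1,\dots,R_t$ are $\mathcal P_t$-measurable. Property 1 and Lemma 2 therefore give

$$E[Z_t\mid\mathcal P_t]\le E[Z'_t\mid\mathcal P_t].$$

Given $X_1,\dots,X_{t-1}$ and the seed, $R_t$ has distribution function $F_{t-1}$. By property 2, the conditional expectation of $Z'_t$ is then at most $Z_{t-1}$. Conditioning both inequalities on $\mathcal P_{t-1}$ gives

$$E[Z_t\mid\mathcal P_{t-1}]\le E[Z_{t-1}\mid\mathcal P_{t-1}].$$

Hence $M_t=E[Z_t\mid\mathcal P_t]$ is a nonnegative supermartingale for $(\mathcal P_t)$. Since $\{\tau=t\}\in\mathcal P_t$, we have $EZ_\tau=EM_\tau$. Optional stopping bounds this by $M_0=V_0(F_0)$. □

The condition on counts cannot be dropped. Take weights $2/3$ and $1/3$, and always move the latest sample to the front. Then $H_1/s\to5/9$, while the final leader has weight $1/3$ with probability $1/3$. The bound $L(H_1/s,s,\delta)$ therefore fails with probability tending to $1/3$, however small $\delta$ is.

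## 4 The turnover confidence interval

### 4.1 Computing the interval

The *sorting rule* keeps all sampled items in order of count. A new item is appended. When a listed item with previous count $c$ arrives, it exchanges places with the first item whose previous count was $c$. This rule is sound. With an array, a hash table and a pointer to the start of each block of equal counts, it takes constant expected time per sample.

The sum of the first $k$ counts grows by one exactly when the arriving item is already in the first $k$ positions or enters them. Entries include the initial filling of these positions. Thus

$$H_k=N_k-C_k .$$

A histogram of the ranks gives $H_k$ for all $k$. The *turnover interval* is

$$\Big[L\Big(\frac{N_k-C_k}{s},s,\frac\delta2\Big),\ U\Big(\frac{N_k}{s},s,\frac\delta2\Big)\Big].$$

### 4.2 Bounding the weight of the reported set

**Theorem 4.** *Fix a sound rule, $k\ge1$ and $1\le n\le s$. If $h$ is the number of hits among the last $n$ samples, then*

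$$\Pr\{F_s(k)<L(h/n,n,\delta)\}\le\delta .$$

*In particular (1) holds, and with probability at least $1-\delta$ the turnover interval contains both $w(T_k)$ and $\overline W_k$.*

*Proof.* Put $V_t=\delta$ for $t\le s-n$. After $j$ of the last $n$ samples, of which $h_j$ are hits, put $V_{s-n+j}=v_j(h_j,F(k))$. Put $V_t=V_s$ for $t>s$.

Lemma 1 gives property 1. Property 2 is the identity

$$v_{j-1}(h,q)=q\,v_j(h+1,q)+(1-q)\,v_j(h,q).$$

On the failure event $V_s=1$, so Theorem 3 bounds its probability by $\delta$.

For (1), take the sorting rule and $n=s$. Any other blind resolution of the final ties is reached by further promotions at time $s$.

For the upper end we use the argument of [CGK08]. The number $N_k$ is at least the count of a fixed true top-$k$ set, and that count is binomial with parameter $\overline W_k$. Since $w(T_k)\le\overline W_k$, a union bound completes the proof. □

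### 4.3 Asymptotics of the turnover bound

An observer who knows a true top-$k$ set $T^*$ in advance would apply $L$ to a count distributed as $B_{s,\overline W_k}$. We compare $H_k$ with this count.

Assume $|I|\ge k$, and add $k$ dummy items of weight zero. Call $(i,j)$ a *strict pair* if $i\in T^*$, $j\notin T^*$ and $w(i)>w(j)$. Let $\Delta_i$ be the infimum of the weight differences of the strict pairs containing $i$, or $\infty$ if there are none. Put

$$\Gamma=\sum_i \frac{w(i)}{\Delta_i}.$$

Weights can accumulate only at zero, so the $\Delta_i$ are bounded away from zero. Hence $\Gamma$ is finite for every distribution, including those with ties.

**Lemma 5.** *For the sorting rule there is a coupling with a variable $B\sim B_{s,\overline W_k}$ such that $H_k\le B$ and*

$$E[B-H_k]\le1+\min\{\sqrt{8ks},\ 4\Gamma\}.$$

*Proof.* Turn a miss at time $t$ into a hit with probability $(\overline W_k-F_{t-1}(k))/(1-F_{t-1}(k))$. Every step now succeeds with conditional probability $\overline W_k$. This defines $B$, and

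$$E[B-H_k]=\sum_{t=0}^{s-1}E[\overline W_k-F_t(k)].$$

The term $t=0$ is at most 1. For $t\ge1$, let $e_t(i)=w(i)-n_t(i)/t$ on $T^*$, and let it have the opposite sign outside $T^*$. Then $E\|e_t\|_2^2\le1/t$.

Pad the running top-$k$ set with dummies to a set $T$ of size $k$, and match $T^*\setminus T$ with $T\setminus T^*$. A matched pair $(i,j)$ has $n_t(i)\le n_t(j)$, so

$$w(i)-w(j)\le e_t(i)+e_t(j). \tag{3}$$

Summing over the pairs and applying Cauchy–Schwarz gives

$$\overline W_k-F_t(k)\le\sqrt{2k}\,\|e_t\|_2 . \tag{4}$$

The first bound follows from $\sum_{t=1}^{s-1}\sqrt{2k/t}\le\sqrt{8ks}$.

Only strict pairs contribute to the loss, and these satisfy $w(i)-w(j)\ge(\Delta_i+\Delta_j)/2$. Subtract this inequality from twice (3) and sum over the pairs to obtain

$$\overline W_k-F_t(k)\le2\sum_i\big(e_t(i)-\Delta_i/4\big)_+ .$$

Consider a random walk $Z_t$ from zero with independent, identically distributed steps of mean $-\mu<0$ and variance $v$. Spitzer's identity [Spi56] and Kingman's bound [Kin62] state that

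$$\sum_{t\ge1}\frac{E(Z_t)_+}{t}=E\sup_{t\ge0}Z_t\le\frac{v}{2\mu}.$$

Apply this to $Z_t=t(e_t(i)-\Delta_i/4)$, for which $\mu=\Delta_i/4$ and $v\le w(i)$. Item $i$ contributes at most $4w(i)/\Delta_i$, which proves the second bound. □

For a fixed distribution with $\overline W_k<1$, the loss of $O(1)$ hits is negligible against binomial fluctuations. Also, by (4), $w(T_k)=\overline W_k$ with probability tending to 1. The error probability in (1) therefore tends to exactly $\delta$, and the bound matches that of the informed observer to first order. An equal split needs twice as many samples for the same margin.

For Zipf weights $w(i)\propto i^{-\alpha}$ with a fixed $\alpha>1$, we have $\Gamma=O(k\log2k)$. Indeed, the $i$th term of $\Gamma$ is at most $(k+1)/(k+1-i)$ for $i\le k$, at most $k/(i-k)$ for $k<i\le2k$, and at most $2(k/i)^\alpha$ for $i>2k$.

The worst-case order $\sqrt{k/s}$ cannot be improved, since every method of selection loses that much. Let $s\ge k$ and $\eta=\sqrt{k/(6s)}$. Take $k$ pairs of items with weights $(1\pm\eta)/(2k)$, and orient the pairs independently at random. Reversing one pair changes the law of the sample by relative entropy at most $3s\eta^2/k=1/2$, and hence by total variation at most $1/2$. Every method therefore misclassifies each item with probability at least $1/4$. The expected weight of its set is at most $\overline W_k-\eta/4$.

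## 5 A cumulative lower bound

For a fixed list with curve $F$, the values $F(R_t)$ dominate independent uniform variables. This remains true when each rank is taken in the list of its own time and $F$ is the curve of the final list.

**Theorem 6.** *For every sound rule and almost surely finite blind stopping time $\tau$, the sequence*

$$\big(F_\tau(R_1),\dots,F_\tau(R_\tau),1,1,\dots\big)$$

*stochastically dominates a sequence $(\xi_1,\xi_2,\dots)$ of independent uniform variables on $[0,1]$.*

*Proof.* Let $g\ge0$ be bounded, measurable and nonincreasing in the coordinatewise order. Define

$$V_t(r_1,\dots,r_t;F)=E\,g\big(F(r_1),\dots,F(r_t),\xi_{t+1},\xi_{t+2},\dots\big).$$

This is nonincreasing in $F$. If $R$ has distribution function $F$, then $\Pr\{F(R)\le x\}\le x$ for all $x\in[0,1]$, which gives property 2. The value of $g$ at the sequence in the theorem is at most $V_\tau$. By Theorem 3, its expectation is at most $E\,g(\xi_1,\xi_2,\dots)$. □

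**Corollary 7.** *Use the sorting rule with $s$ samples.*

*(a) Let $\delta\le1/2$ and $\epsilon=\sqrt{\ln(1/\delta)/(2s)}$. With probability at least $1-2\delta$, simultaneously for all $k$,*

$$\frac{N_k-C_k}{s}-\epsilon\ \le\ w(T_k)\ \le\ \overline W_k\ \le\ \frac{N_k}{s}+\epsilon . \tag{5}$$

*(b) Let $K$ be the $j$th smallest of $R_1,\dots,R_s$, and put $T_\infty=I$. Then $w(T_K)$ stochastically dominates the $\mathrm{Beta}(j,s+1-j)$ distribution.*

*Proof.* The statistic

$$D(x_1,\dots,x_s)=\sup_{u\in[0,1]}\Big(\frac{|\{t:x_t\le u\}|}{s}-u\Big)$$

is nonincreasing. Since $R_t\le k$ implies $F_s(R_t)\le F_s(k)$, we have $H_k/s-F_s(k)\le D(F_s(R_1),\dots,F_s(R_s))$ for all $k$. Theorem 6 and (2) give the left inequality of (5). For the right one, order the items by actual weight and apply (2) to $G-\hat G$.

For (b), $F_s(K)$ is the $j$th order statistic of the values $F_s(R_t)$. Order statistics are nondecreasing functions, so Theorem 6 applies. □

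Part (b) is Wilks' tolerance bound [Wil41] for an ordering learned from the same sample. It chooses how many items to report in order to cover a prescribed share of the weight.

**Sequential sampling.** Put $\epsilon_t=\sqrt{\ln(t(t+1)/\delta)/(2t)}$. By (2), the statistic $D(\xi_1,\dots,\xi_t)$ exceeds $\epsilon_t$ for some $t$ with probability at most $\sum_t\delta/(t(t+1))=\delta$. This event is nonincreasing, so Theorem 6 applies to it. The same union bound handles the upper inequality. Hence (5) holds with probability at least $1-2\delta$ at any almost surely finite blind stopping time $\tau$, with $s=\tau$ and $\epsilon=\epsilon_\tau$.

Given $k\le|I|$ and an accuracy $\eta$, stop at the first $t$ with

$$\max_{i\le k}C_i/t+2\epsilon_t\le\eta .$$

With probability at least $1-2\delta$, the output satisfies $w(T_i)\ge\overline W_i-\eta$ for all $i\le k$.

To bound the stopping time, write at time $t$

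$$C_i=(N_i-t\overline W_i)+\sum_{u<t}(\overline W_i-F_u(i))+\Big(\sum_{u<t}F_u(i)-H_i\Big).$$

The expected maxima over $i\le k$ of the first two terms are at most $\sqrt{kt}$ and $1+\sqrt{8kt}$, by Cauchy–Schwarz and (4). The third term is a martingale with variance at most $t/4$, so its expected maximum is at most $\sqrt{kt}/2$. Thus $E\max_{i\le k}C_i\le6\sqrt{kt}$.

Once $\epsilon_t\le\eta/4$, Markov's inequality gives $\Pr\{\tau>t\}\le12\sqrt{k/t}/\eta$. The algorithm therefore stops almost surely. With probability at least $0.9$ it stops within $O((k+\log(1/(\eta\delta)))/\eta^2)$ samples.

## 6 Cross validation methods

A *validation with test size $n$* consists of a fixed reordering of the sample and a sound rule for the reordered sample. Its *score* is the fraction of hits among the last $n$ samples.

Split-sample validation is the case in which the list is sorted once, after $s-n$ samples. The $r$-fold and leave-out estimators of [CGK08] are averages of such scores. Their averaging over ties is obtained by averaging over the orders of the learning part.

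Let $\mathrm{kl}(x\|q)$ be the relative entropy between Bernoulli distributions.

**Theorem 8.** *Let $J$ be the average score of $r$ validations with the same test size $n$. Let $T_k$ be the sampled top-$k$ set of the entire sample. Then*

*(a) $\Pr\{w(T_k)<L(J,n,\delta)\}\le r\delta$, with $nJ$ rounded in either direction;*

*(b) $\Pr\{J>w(T_k)\text{ and }n\,\mathrm{kl}(J\|w(T_k))>\ln(1/\delta)\}\le\delta$, for every $r$.*

*Proof.* The pattern of a reordered sample determines the pattern of the original one. Thus $T_k$ is blind at time $s$ for each validation. Add a final sorting step to each rule so that its first $k$ items form $T_k$. This changes no score.

Part (a) now follows from Theorem 4 and a union bound, because the rounded average is at most the largest score.

For (b), put $c=\ln(1/\delta)/n$ and $u(q)=\max\{x\in[0,1]:\mathrm{kl}(x\|q)\le c\}$. Joint convexity of relative entropy makes $u$ concave, with $u(0)=0$ and $u(1)=1$. The chord slopes

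$$\alpha(q)=\frac{u(q)}q,\qquad\beta(q)=\frac{1-u(q)}{1-q}$$

are therefore nonincreasing, where we set $\alpha(0)=\infty$ and $\beta(1)=0$.

After $h$ hits and $m$ misses in the test part, let $V=\alpha(q)^h\beta(q)^m$ with $q=F(k)$. Empty products equal 1. Since $q\alpha(q)+(1-q)\beta(q)=1$, with $0\cdot\infty=0$, this is a monotone test. By Theorem 3, the average $\bar V$ of its final values over the validations has expectation at most 1.

Let $q=w(T_k)>0$. On the event in (b) we have $J>u(q)$. Hence $u(q)<1$, $\mathrm{kl}(u(q)\|q)=c$ and $\alpha>1>\beta>0$. The inequality of arithmetic and geometric means gives

$$\bar V\ge\alpha^{nJ}\beta^{n(1-J)}\ge\alpha^{nu(q)}\beta^{n(1-u(q))}=1/\delta .$$

Markov's inequality completes the proof. □

Part (b) also gives a bound that uses all $s$ samples and does not depend on their order. Let $J_t$ be the leave-out estimator with learning parts of size $t$, and let $J_0=0$. Averaging the score of the sorting rule over all $s!$ orders gives $\frac1s\sum_{t<s}J_t$. This average obeys (b) with $n=s$. It is a rigorous substitute for the "$r$-fold with $s$" heuristic of [CGK08].

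**The 2-fold conjecture.** Conjecture 13 of [CGK08] asserts (a) for 2-fold cross validation with error $\delta$. Theorem 8 proves it with error $2\delta$, and with error $\delta$ for the Chernoff bound.

Some modification is necessary. Take two items of equal weight and $k=1$, so that $w(T_1)=1/2$. Let $n=s/2$ be odd, and let $Z_1,Z_2$ be the standardized counts of the first item in the two halves. Then

$$2\sqrt n\,(J-1/2)=\operatorname{sign}(Z_1Z_2)\,\frac{|Z_1|+|Z_2|}{2}.$$

Let $\Phi$ be the standard normal distribution function and $z=\Phi^{-1}(1-\delta)>0$. Use the central limit theorem and the identity $|Z_1|+|Z_2|=\max(|Z_1+Z_2|,|Z_1-Z_2|)$. The error probability tends to

$$2\Phi(\sqrt2z)\big(1-\Phi(\sqrt2z)\big).$$

For $\delta=0.2$ this exceeds $0.206$.

## 7 The Naive bound does not certify the reported set

The Naive bound $L_k(\hat f,s,\delta)$ of [CGK08] is the infimum of the top-$k$ weight over all distributions with $\Pr\{N_k\ge\hat fs\}\ge\delta$. Their Conjecture 11 asserts that $L_k(N_k/s,s,\delta)$ is a $(1-\delta)$-confidence lower bound on $w(T_k)$. Their Lemma 10 asserts this for $k=1$. Its argument treats one value of $\hat f$ at a time, whereas errors at different values add up.

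**Lemma 9.** *(a) For $k=1$, $s=6$ and $\delta=0.1$, the Naive bound can exceed $w(T_1)$ with probability greater than $\delta$.*

*(b) For $k=2$ and every $s\ge3$, there are $\delta$ and a distribution for which it exceeds $w(T_2)$ with probability greater than $s\delta/55$.*

*Proof.* (a) If all weights are at most $0.67$, convexity gives $\Pr\{N_1=6\}\le0.67^6+0.33^6<0.1$. If all are at most $0.35$, then $\Pr\{N_1\ge5\}\le6\cdot0.35^4<0.1$. The Naive bound is thus at least $0.67$ when $N_1=6$, and at least $0.35$ when $N_1\ge5$.

Take weights $2/3$ and $1/3$. The bound fails if the heavy item appears six times or the light item appears at least five times. The probability of this event is $(64+13)/729>0.105$.

(b) Put $a=2^{-s-1}$, $f=as/(s-1)$ and $\delta=5f^{s-2}$. In a distribution with top-2 weight at most $f$, every item but the heaviest has weight at most $f/2$. Since $f\le2^{-s}$,

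$$\sum_iw(i)^j\le f^j+(f/2)^{j-1}\le\tfrac32(f/2)^{j-1}\qquad(1\le j\le s).$$

There are $2^{s-1}$ partitions of the sample positions into at most two blocks. Hence

$$\Pr\{N_2=s\}\le2^{s-1}\cdot\tfrac94(f/2)^{s-2}<\delta,$$

and so $L_2(1,s,\delta)\ge f$.

Now take $2^s$ items of weight $a$ and $s2^s$ items of weight $a/s$. The sample consists of $s-1$ copies of one heavy item and a single light item with probability

$$\frac s4\,a^{s-2}\ge\frac{s}{4e}f^{s-2}>\frac{s\delta}{55}.$$

On this event $N_2=s$ and $w(T_2)=a+a/s<f$. □

## 8 Other settings

### 8.1 Limited storage

A sound rule does not need exact counts. It only needs to be certain of each comparison on which it acts.

The Misra–Gries algorithm [MG82] with $m$ counters is blind. It maintains estimates $\hat n(i)$, equal to zero for items without a counter, and the number $d\le t/(m+1)$ of decrement rounds. These satisfy $\hat n(i)\le n_t(i)\le\hat n(i)+d$.

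Keep a separate list, and append to it the first $k$ distinct items. After each sample, as long as an unlisted $a$ and a listed $b$ satisfy $\hat n(a)>\hat n(b)+d$, promote $a$ over $b$, choosing the pair blindly. This terminates because the sum of the listed estimates increases.

**Lemma 10.** *This algorithm uses $O(m+k)$ words. With probability at least $1-\delta$, its final list has weight at least $L(H_k/s,s,\delta)$. If $|I|\ge k$, then*

$$E[H_k/s]\ge\overline W_k-\frac1s-\sqrt{\frac{8k}{s}}-\frac{2k}{m+1}.$$

*Proof.* Each promotion has $n_t(a)>n_t(b)$, so the rule is sound and Theorem 4 applies. After the promotions, every unlisted $a$ and listed $b$ satisfy $n_t(a)\le n_t(b)+2d$. Thus (3) holds with an added term $2/(m+1)$. The first part of the proof of Lemma 5 gives the stated bound. □

### 8.2 Grouped queries

Suppose that the items are divided into known groups and we report the top $k$ of each group, such as the top destinations of every source. Keep one list per group, and let the pattern record the group of each sample. Take ranks within groups, and let $F(r)$ be the total weight of the items of rank at most $r$.

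The exchange in Lemma 2 stays within one group, so its proof is unchanged. Theorem 3, the lower bound of Theorem 4, and Theorem 6 follow as before.

For example, let the items be (cell, label) pairs, grouped by cell, with $k=1$. The progressive score then gives a Clopper–Pearson lower bound on the accuracy of the final majority-vote histogram classifier. Unseen cells count as errors.

### 8.3 The winner of a multi-arm experiment

Consider finitely many arms with independent rewards. The rewards of arm $i$ are $\mathrm{Bernoulli}(\theta_i)$ with $0<\theta_i<1$ or, in the Gaussian case, $N(\theta_i,1)$.

An algorithm receives the arms in uniformly random order and holds one of them as its leader. In each of $s$ rounds it observes one reward from every surviving arm. It may then replace the leader by a surviving arm whose total is at least as large, and may drop any arms other than the leader. This includes following the leader and successive elimination.

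Let $Y_t$ be the reward in round $t$ of the arm that led at the start of that round. Let $\bar Y$ be the average of these rewards, and let $\theta_{\rm win}$ be the true mean of the final leader.

**Theorem 11.** *With probability at least $1-\delta$, we have $\theta_{\rm win}\ge L(\bar Y,s,\delta)$ in the Bernoulli case, and $\theta_{\rm win}\ge\bar Y-\Phi^{-1}(1-\delta)/\sqrt s$ in the Gaussian case.*

*Proof.* Let $\mathcal P_t$ be generated by the seed and the observations of the first $t$ rounds. Let $\sigma$ map presented positions to arms. If position $a$ has been observed $t_a$ times with total $n_a$, then

$$\Pr\{\sigma\mid\mathcal P_t\}\propto\prod_a\exp\big(\lambda_{\sigma(a)}n_a-t_aA(\lambda_{\sigma(a)})\big).$$

Here $\lambda_i$ is the natural parameter, which increases with $\theta_i$, and $A$ is the log-partition function.

Surviving arms have equal $t_a$. The pairing in Lemma 2 therefore shows that a change of leader does not increase the conditional expectation of any nonincreasing function of the leader's mean. The proof of Theorem 3 now applies, with rewards in place of ranks and the leader's mean $\theta$ in place of the curve.

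In the Bernoulli case use $V_t=v_t(\sum_{u\le t}y_u,\theta)$ with $n=s$. In the Gaussian case use

$$V_t=\Pr\Big\{\sum_{u\le t}(y_u-\theta)+\sqrt{s-t}\,Z>\sqrt s\,\Phi^{-1}(1-\delta)\Big\},\qquad Z\sim N(0,1).$$

Both are nonincreasing in $\theta$, are martingales under a fixed $\theta$, start at $\delta$, and end at 1 on the failure event. □

## 9 Conclusion and future directions

A sampled top-$k$ set can be certified by the sample that produced it. Subtracting the turnover restores the classical lower confidence bounds, both for one prefix and for all prefixes together.

The results require independent samples and blind decisions. The sequential bound holds at each blind stopping time, and we do not claim that it holds at all times simultaneously. We improved only the lower end of the interval, and we have not shown that the interval is shortest for every distribution at every sample size.

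It remains open whether the 2-fold bound holds without the factor 2 for small $\delta$. It would also be useful to know which selection problems without permutation symmetry admit a version of Theorem 3.

## References

[AKM24] I. Andrews, T. Kitagawa, and A. McCloskey. Inference on winners. *Quart. J. Econ.*, 139:305–358, 2024.

[BG52] R. R. Bahadur and L. A. Goodman. Impartial decision rules and sufficient statistics. *Ann. Math. Statist.*, 23:553–562, 1952.

[BGGP26] S. Bakshi, L. Gao, Z. Gao, and S. Panigrahi. Flexible inference for winners with conditional validity. arXiv:2607.18545, 2026.

[BKL99] A. Blum, A. Kalai, and J. Langford. Beating the hold-out: bounds for K-fold and progressive cross-validation. In *COLT*, 1999.

[BL23] J. Blocki and P. Liu. Towards a rigorous statistical analysis of empirical password datasets. In *IEEE S&P*, 2023.

[CCG04] N. Cesa-Bianchi, A. Conconi, and C. Gentile. On the generalization ability of on-line learning algorithms. *IEEE Trans. Inform. Theory*, 50:2050–2057, 2004.

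[CGK08] E. Cohen, N. Grossaug, and H. Kaplan. Processing top-k queries from samples. Full version of May 7, 2008. Extended abstract in *CoNEXT*, 2006.

[CP34] C. J. Clopper and E. S. Pearson. The use of confidence or fiducial limits illustrated in the case of the binomial. *Biometrika*, 26:404–413, 1934.

[Daw84] A. P. Dawid. Statistical theory: the prequential approach. *J. Roy. Statist. Soc. A*, 147:278–292, 1984.

[Eat67] M. L. Eaton. Some optimum properties of ranking procedures. *Ann. Math. Statist.*, 38:124–137, 1967.

[FKRTT26] V. Feldman, S. Kale, V. Raman, K. Talwar, and A. Tewari. A unified framework for probability estimation of data-dependent events. arXiv:2610.41244, 2026.

[GNSW24] M. Gastpar, I. Nachum, J. Shafer, and T. Weinberger. Which algorithms have tight generalization bounds? arXiv:2410.01969, 2024.

[Kin62] J. F. C. Kingman. Some inequalities for the queue GI/G/1. *Biometrika*, 49:315–324, 1962.

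[KP24] A. Kontorovich and A. Painsky. Distribution estimation under the infinity norm. arXiv:2402.08422, 2024.

[KV05] A. Kalai and S. Vempala. Efficient algorithms for online decision problems. *J. Comput. Syst. Sci.*, 71:291–307, 2005.

[LL16] A. R. Luedtke and M. J. van der Laan. Statistical inference for the mean outcome under a possibly non-unique optimal treatment strategy. *Ann. Statist.*, 44:713–742, 2016.

[Mas90] P. Massart. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.*, 18:1269–1283, 1990.

[MG82] J. Misra and D. Gries. Finding repeated elements. *Sci. Comput. Programming*, 2:143–152, 1982.

[MS04] H.-H. Müller and H. Schäfer. A general statistical principle for changing a design any time during the course of a trial. *Statist. Med.*, 23:2497–2508, 2004.

[OSZ04] A. Orlitsky, N. P. Santhanam, and J. Zhang. Universal compression of memoryless sources over unknown alphabets. *IEEE Trans. Inform. Theory*, 50:1469–1481, 2004.

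[SB26] K. Shi and R. F. Barber. Adapting to effective multiplicity in the winner's curse problem. arXiv:2612.38403, 2026.

[Spi56] F. Spitzer. A combinatorial lemma and its application to probability theory. *Trans. Amer. Math. Soc.*, 82:323–339, 1956.

[Wil41] S. S. Wilks. Determination of sample sizes for setting tolerance limits. *Ann. Math. Statist.*, 12:91–96, 1941.

[ZF24] T. Zrnic and W. Fithian. A flexible defense against the winner's curse. arXiv:2411.18569, 2024.
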